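# An Upper Bound Theorem for the Extreme Points of Mathematical Programs with Linear Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The feasible set of a mathematical program with $m$ linear complementarity pairs has at most $2^m$ polyhedral pieces. We ask how many extreme points it can have. For problems with $n<m$ upper level variables, a P-matrix and no upper level constraints, we determine the exact maximum number of feasible faces of every dimension, with degenerate data allowed. One strictly convex quadratic lower level problem attains all these maxima. For suitable $n$ it has $(1+\sqrt2)^m$ extreme points, up to a factor $O(m)$. With $p$ upper level constraints and $n$ fixed, we find the maximum number of extreme points asymptotically as $p\to\infty$ if $n$ is even, and up to a constant factor if $n$ is odd. Consequently, the extreme point algorithm of Zhang and Liu can examine exponentially more points than there are pieces. This can happen in one optimality test at a degenerate point and, with an unfavorable search order, along a whole run.

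**Key words:** Linear complementarity, Extreme point, Upper bound theorem, Bilevel programming, Parametric quadratic programming

## 1. Introduction

The feasible set of a mathematical program with linear complementarity constraints (MPLCC) can be explored in two ways. One may work with its pieces, which are obtained by setting one member of each complementarity pair to zero. One may also work with its extreme points, as Vicente, Savard and Júdice [14] did for quadratic bilevel programs. Zhang and Liu [15] extended the second approach to convex objective functions. Their algorithm tests local optimality by scanning the neighbors of one extreme point and the extreme directions, so it avoids enumerating pieces. It terminates because there are finitely many feasible faces.

With $m$ pairs there are at most $2^m$ pieces. How many feasible extreme points and faces can there be, and how many neighbors may the test have to scan?

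For one upper level variable, the examples of Murty [11] and Fathi [5] show that all $2^m$ pieces can occur. For $n$ variables the pieces can be listed by output-sensitive methods [3]. However, the only bounds on the number of extreme points that we know come from applying McMullen's upper bound theorem [10] to the relaxed polyhedron or to each piece. The latter gives $2^mc(m,n)$ when there are no upper level constraints, where $c(m,n)$ is the number of facets of the cyclic $n$-polytope with $m$ vertices.

We prove that if $m>n$, the matrix of the complementarity system is a P-matrix, and there are no upper level constraints, then the exact maximum is
$$U(n,m)=1+\sum_{l=n}^{m-1}2^{\,l-n+1}c(l,n-1).$$
For $n=1,2,3,4$ this equals, respectively,
$$2^m-1,\qquad 2^m-3,\qquad (m-2)2^{m-2}-1,\qquad (m-4)2^{m-2}+1 .$$
If the principal minors are only required to be nonzero, the maximum is $2^{m-n}c(m,n)$. Thus the P-property saves a factor of order $m$ for fixed even $n$, but exactly one extreme point for odd $n$.

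The closest earlier work concerns cubical spheres. Babson, Billera and Chan [2] constructed neighborly cubical spheres. Using the $h$-vector of Adin [1], they proved a special case of Kalai's conjecture that these spheres maximize the face numbers. Joswig and Ziegler [8] obtained neighborly cubical polytopes by projecting deformed cubes, and disproved the conjecture for general spheres. Our count in general position follows the method of [2, 7]. Our recurrence (5.1) is modeled on the deformed cubes of [8, 12].

We claim no new result about cubical spheres. What is new is the solution of the extremal problem for complementarity systems, including degenerate data, its attainment by convex quadratic programs, the dependence on upper level constraints, and the consequences for the algorithm.

Section 2 fixes the notation, and Section 3 treats general matrices. The bound for P-matrices is proved in Section 4 and shown to be attained in Section 5. Upper level constraints are added in Section 6. Section 7 concerns the algorithm of [15], and Section 8 concludes.

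## 2. Preliminaries

We consider the problem
$$\begin{aligned}\min_{x,y}\quad&F(x,y)\\ \text{s.t.}\quad&Ax+By\le b,\\ &w=q+Nx+My\ge0,\quad y\ge0,\quad y^Tw=0,\end{aligned}$$
where $x\in R^n$, $y\in R^m$, $b\in R^p$, and $F$ is convex and continuously differentiable. Unless stated otherwise, $m>n\ge1$.

Let $\mathcal F$ be the feasible set, and let $D$ be the polyhedron obtained by omitting $y^Tw=0$. A *feasible face* is a nonempty face of $D$ contained in $\mathcal F$. The smallest face containing a feasible point is feasible. We write $E(\cdot)$ for the set of extreme points and put $V=|E(D)\cap\mathcal F|$.

At a feasible point $z=(x,y)$ let $u=w-y$, so that $|u_i|=w_i+y_i$. The *sign vector* of $z$ is that of $u$, and $\beta(z)$ is its number of zeros. If $p=0$, the feasible faces correspond bijectively to the sign vectors that occur.

For $\sigma\in\{+,-\}^m$, the *piece* $P_\sigma$ is the face of $D$ on which $y_i=0$ for $\sigma_i=+$ and $w_i=0$ for $\sigma_i=-$. A feasible point $z$ lies in $P_\sigma$ for exactly $2^{\beta(z)}$ choices of $\sigma$. Hence
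$$V=\sum_\sigma\ \sum_{z\in E(P_\sigma)}2^{-\beta(z)}.\tag{2.1}$$

If all principal minors of $M$ are nonzero, the equations of $P_\sigma$ determine $y$ as an affine function of $x$. We may then regard $P_\sigma$ as a polyhedron in $R^n$ given by $m+p$ inequalities. If all principal minors are positive, $M$ is a *P-matrix*. In that case the complementarity system has a unique solution $y(x)$, which is a continuous piecewise linear function of $q+Nx$ [4].

Let $l>e\ge0$. Call $S\subseteq\{1,\dots,l\}$ a *Gale set of type $(l,e)$* if some nonzero polynomial of degree at most $e$ vanishes on $S$ and is positive on the rest of $\{1,\dots,l\}$. These sets describe the proper faces of the cyclic polytope, including the empty face. Put $C_{l,e}(t)=\sum_St^{|S|}$. This polynomial has degree $e$ and leading coefficient
$$c(l,e)=\binom{l-\lceil e/2\rceil}{\lfloor e/2\rfloor}+\binom{l-\lfloor e/2\rfloor-1}{\lceil e/2\rceil-1}.$$
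We also set $c(e,e)=1$. The following facts are classical.

**LEMMA 2.1** ([10], [16, Chapter 8]).

(i) *A polyhedron in $R^e$ given by $l>e$ inequalities has at most $c(l,e)$ extreme points. Equality holds for a simple polytope whose active sets are the Gale sets of type $(l,e)$.*

(ii) $C_{l,e}(-1-t)=(-1)^eC_{l,e}(t)$ *and* $C_{l,e}(t)\equiv(1+t)^l\pmod{t^{\lfloor e/2\rfloor+1}}$.

(iii) *Let a simple $n$-polytope with at most $m$ facets have $f_j$ faces of codimension $j$. Write $\sum_jf_jt^j=\sum_ih_it^i(1+t)^{n-i}$. Then $h_0=1$, $h_i=h_{n-i}\ge0$, and $ih_i\le(m-n+i-1)h_{i-1}$ for $1\le i\le n$.*

Part (iii) gives $h_i\le\binom{m-n+i-1}{i}$, and $h_i-h_{i-1}\le\frac{m-n-1}{i}h_{i-1}$ for $i\ge1$. With $h_{-1}=0$, it follows that
$$h_i-h_{i-1}\le\gamma_i,\qquad\text{where}\quad\sum_i\gamma_is^i=(1-s)^{n+1-m}.\tag{2.2}$$

Finally, define
$$U_{n,m}(t)=(2+t)^n+(1+t)\sum_{l=n}^{m-1}2^lC_{l,n-1}(t/2).$$
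Its coefficient of $t^n$ is $U(n,m)$. For fixed $n$, all its coefficients are $O(2^mm^{\lfloor(n-1)/2\rfloor})$, and $U(n,m)$ has exactly this order.

## 3. A Bound for General Matrices

**THEOREM 3.1.** *Let $p=0$. Then $V\le\max_{n\le e\le m}2^{m-e}c(m,e)$. If all principal minors of $M$ are nonzero, then $V\le2^{m-n}c(m,n)$, and this bound is attained with $M=-I$.*

*Proof.* The equations of a nonempty piece define an affine space of some dimension $e\ge n$, and $e=n$ if the principal minors are nonzero. Within this space the piece is given by $m$ inequalities. At least $e$ of them are active at an extreme point $z$, so $\beta(z)\ge e$. The piece therefore contributes at most $2^{-e}c(m,e)$ to (2.1), and nothing if $e>m$. This proves both bounds.

Now let $q+Nx\ge0$ describe the polytope of Lemma 2.1(i), and let $M=-I$. Every piece is a copy of that polytope, with $\beta=n$ at each vertex. Then (2.1) gives equality. □

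## 4. The Upper Bound for P-Matrices

Three lemmas are needed. The first one removes degeneracy.

**LEMMA 4.1.** *Let $p=0$ and let $M$ be a P-matrix, with $n$ and $m$ arbitrary. If $(q',N')$ is close enough to $(q,N)$, then for every $i$ the perturbed problem has at least as many feasible faces of dimension $i$ as the original one.*

*Proof.* The perturbed solution $y'(x)$ tends to $y(x)$ uniformly on bounded sets. In both problems the projection $\pi(x,y)=x$ is injective on the feasible set, so it preserves the dimensions of feasible faces.

Let $G$ be a feasible face of dimension $i$ and let $\bar z=(\bar x,\bar y)\in\operatorname{ri}G$. We first show that perturbed feasible faces of dimension at most $i$ come arbitrarily close to $\bar z$. This is clear if $i=n$, so assume $i<n$.

Choose an affine function $\lambda$ that is nonnegative on $D$ and vanishes there exactly on $G$. Let $K$ be a small closed $(n-i)$-dimensional ball centered at $\bar x$ and orthogonal to $\pi(G)$. On $K$, the function $\lambda(x,y(x))$ vanishes only at $\bar x$. For close data, all minimizers of $\lambda(x,y'(x))$ over $K$ therefore lie in $\operatorname{ri}K$.

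Let $x'$ be a minimizer of largest Euclidean norm, and let $G'$ be the smallest perturbed face containing $(x',y'(x'))$. If $\dim G'>i$, then $\pi(G')\cap K$ contains a segment with midpoint $x'$. The minimized function is affine on this segment, hence constant. This contradicts the choice of $x'$. So $\dim G'\le i$, as required.

Now choose $3^mi+1$ points of $\operatorname{ri}G$, any $i+1$ of which are affinely independent, and approximate each of them in this way. There are at most $3^m$ feasible faces. Hence $i+1$ of the approximating points lie in one face $G'$ of dimension at most $i$, and $\dim G'=i$ for close data.

Suppose that two faces $G_1,G_2$ were assigned the same $G'$ for arbitrarily close data. Passing to the limit gives $\operatorname{aff}G_1=\operatorname{aff}G_2$, and so $G_1=G_2$. The assignment is therefore injective. □

For the rest of this section and the next, let $k=\lfloor(n-1)/2\rfloor$. Call a polynomial $\Phi$ of degree at most $n$ *spherical* if
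$$\Phi(-2-t)=(-1)^n\Phi(t),\qquad\Phi(-1)=1+(-1)^n.$$
Write $\Phi(2t)=\sum_iH_it^i(1+t)^{n-i}$ and $G_i=H_i-H_{i-1}$, with $H_{-1}=0$.

**LEMMA 4.2.** *Let $\Phi$ be spherical.*

(i) *If $G_i\le2^m\gamma_i$ for $0\le i\le k$, then $\Phi(t)\le U_{n,m}(t)+t^n$ coefficientwise.*

(ii) *If $\Phi(t)\equiv(2+t)^m\pmod{t^{k+1}}$, then $\Phi(t)=U_{n,m}(t)+t^n$.*

*Proof.* The symmetry of $\Phi$ means that $H_i=H_{n-i}$, and we have $H_i=G_0+\dots+G_i$. If $n=2k+1$, this expresses every $H_i$ through $G_0,\dots,G_k$. If $n=2k+2$, the condition $\Phi(-1)=2$ reads $\sum_i(-1)^iH_i=2^{n+1}$. This gives the remaining number:
$$H_{k+1}=(-1)^{k+1}2^{n+1}+2(G_k+G_{k-2}+\cdots).$$
In both cases each coefficient of $\Phi$ is a nondecreasing function of $G_0,\dots,G_k$, and this function is the same for all spherical $\Phi$.

Next, $\sum_iH_is^i=(1-s)^n\Phi(2s/(1-s))$. The congruence in (ii) thus implies
$$\sum_iG_is^i\equiv2^m(1-s)^{n+1-m}\pmod{s^{k+1}},$$
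that is, $G_i=2^m\gamma_i$ for $i\le k$.

Both parts now follow if $U_{n,m}(t)+t^n$ is spherical and satisfies the congruence. It is spherical by the symmetry in Lemma 2.1(ii). By the congruence in that lemma, modulo $t^{k+1}$ it equals
$$(2+t)^n+(1+t)\sum_{l=n}^{m-1}(2+t)^l=(2+t)^m.\qquad\square$$

For odd $n$, part (ii) also applies to $2^mC_{m,n}(t/2)$. Hence
$$U(n,m)=2^{m-n}c(m,n)-1\qquad(n\text{ odd}).\tag{4.1}$$

We next consider the homogeneous system
$$w=\hat N\xi+My\ge0,\quad y\ge0,\quad y^Tw=0,\qquad\xi\in R^{n+1}.\tag{4.2}$$
We say that it is in *general position* if $\hat N$ together with any $m-n-1$ columns of $[I,-M]$, no two from the same pair, forms a nonsingular matrix. For a P-matrix such columns are linearly independent. General position therefore holds for all $\hat N$ outside a proper algebraic set.

**LEMMA 4.3.** *Let $M$ be a P-matrix. Let $\varphi_j$ be the number of feasible faces of (4.2) of dimension $n+1-j$, and put $\Phi(t)=\sum_{j=0}^n\varphi_jt^j$. Then $\Phi(t)\le U_{n,m}(t)+t^n$ coefficientwise.*

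*In general position, $\Phi$ is spherical, every nonzero solution has at most $n$ zeros in its sign vector, and $\varphi_j$ counts the sign vectors with $j$ zeros.*

*Proof.* By Lemma 4.1 we may assume general position. Each piece is then a cone in $R^{n+1}$ given by $m$ inequalities, any $n+1$ of which are linearly independent. So it is either $\{0\}$ or a pointed cone over a simple $n$-polytope with at most $m$ facets.

A nonzero face of codimension $j$ has exactly $j$ zeros and lies in exactly $2^j$ pieces. Thus $\Phi(2t)$ is the sum of the polynomials $\sum_jf_jt^j$ of at most $2^m$ such polytopes. Lemma 2.1(iii) gives the symmetry of $\Phi$, and (2.2) gives $G_i\le2^m\gamma_i$.

For each $\xi$ the system has exactly one solution. The projections of the nonzero feasible faces therefore divide the unit sphere of $R^{n+1}$ into cells. Euler's formula gives $\Phi(-1)=1+(-1)^n$, and Lemma 4.2(i) applies. □

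The upper bound now follows by homogenization.

**THEOREM 4.1.** *Let $p=0$, let $M$ be a P-matrix, and let $q$ and $N$ be arbitrary. For $0\le j\le n$, the number of feasible faces of dimension $n-j$ is at most the coefficient of $t^j$ in $U_{n,m}(t)$. In particular, $V\le U(n,m)$.*

*Proof.* Take $\hat N=[N,q]$ and $\xi=(x,\tau)$ in (4.2), and let $\hat D$ be the relaxed cone. Each feasible face of $D$ of dimension $n-j$ determines a feasible face of $\hat D$ of dimension $n+1-j$ with the same sign vector. Lemma 4.3 proves the claim for $j<n$.

Let $j=n$. If $\hat D$ contains a line, it has at most one face of dimension one, so $V\le1$. Otherwise, the solution with $\xi=(0,-1)$ is a sum of points on feasible extreme rays. One of these rays has $\tau<0$, so it does not come from an extreme point of $D$. Hence $V\le\varphi_n-1\le U(n,m)$. □

If $M$ is only positive semidefinite, $U(n,m)$ still bounds the number of feasible extreme points with exactly $n+m$ active constraints. Such points persist when $M$ is replaced by the P-matrix $M+\varepsilon I$ with small $\varepsilon>0$.

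## 5. Extremal Quadratic Bilevel Programs

Let $\varepsilon>0$ and let $\eta=(\eta_{ij})$ be a real matrix. Regard $u_1,\dots,u_{n+1}$ as free, and define the other components by
$$\varepsilon u_i=\sum_{j=0}^n(-1)^j\binom nj|u_{i-1-j}|+\sum_{j=1}^{n+1}\eta_{ij}u_j,\qquad i=n+2,\dots,m.\tag{5.1}$$
The first sum is an $n$-th difference, so it vanishes on polynomial sequences of degree less than $n$.

**LEMMA 5.1.** *Let $\psi\ne0$ be a polynomial of degree at most $n-1$ that is nonnegative on $\{1,\dots,m-1\}$. Let $s\in\{+,0,-\}^m$ be such that, for $i<m$, $s_i=0$ exactly when $\psi(i)=0$. For all sufficiently small $\varepsilon$ and $\eta$, system (5.1) has a solution with sign vector $s$. It can be chosen so that $|u_i|\to\psi(i)$ for $i<m$ as $(\varepsilon,\eta)\to0$.*

*Proof.* Identify signs with $1,0,-1$. Put $u_m=s_m$ and $u_i=s_iv_i$ for $i<m$, with $v_i=0$ if $s_i=0$. For $v\ge0$, (5.1) is a system of $m-n-1$ linear equations in the remaining $v_i$, of which there are at least $m-n$. At $(\varepsilon,\eta)=0$ it has the positive solution $v_i=\psi(i)$.

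Any $m-n-1$ columns of the difference matrix are linearly independent, since a dependence would give a nonzero polynomial of degree less than $n$ with $n$ roots. The system thus has full row rank, and the positive solution persists under small perturbations. □

The next lemma turns (5.1) into a convex quadratic program while losing only one sign vector.

**LEMMA 5.2.** *Fix $\varepsilon>0$. For almost all $\eta$ the following statements hold.*

(i) *System (5.1) is equivalent to a system (4.2) in general position with a P-matrix.*

(ii) *There is an MPLCC with $n$ upper level variables, $m$ pairs, $p=0$ and a symmetric positive definite matrix that has the following property. Every sign vector of a nonzero solution of (5.1), apart from one whose zero set is $\{1,\dots,n\}$, belongs to a feasible face. This face has dimension $n-j$ if the sign vector has $j$ zeros.*

*Proof.* (i) Put $\xi_j=u_j$ for $j\le n+1$. Then (5.1) reads $u=C\xi+L|u|$. Here $L$ is strictly lower triangular and independent of $\eta$, and $C$ consists of an identity block above $\eta/\varepsilon$. Substituting $u=w-y$ and $|u|=w+y$ gives (4.2) with
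$$M=(I-L)^{-1}(I+L),\qquad\hat N=(I-L)^{-1}C.$$
The matrix $M$ is lower triangular with unit diagonal, so it is a P-matrix. General position depends only on the column space of $\hat N$. As $\eta$ varies, these spaces fill an open set of $(n+1)$-dimensional subspaces. So each determinant in the definition is a nonzero polynomial in $\eta$, which proves (i).

(ii) We change the parameters to
$$x_j=u_j\quad(j\le n),\qquad\tau=u_{n+1}+\kappa\sum_{j=1}^n(w_j+y_j).$$
There are finitely many feasible extreme rays. For large $\kappa$, we have $\tau>0$ on all those with $(u_1,\dots,u_n)\ne0$. Of the two remaining rays, one has $\tau>0$ and the other has $\tau<0$. The latter is the exception in the statement. Every other nonzero feasible face contains a ray with $\tau>0$, so it has a relative interior point with $\tau>0$.

In the new parameters, the $i$-th equation still expresses $w_i-y_i$ through the parameters and the earlier variables. Forward substitution gives
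$$w=q\tau+Nx+M_0y,$$
where $M_0$ is lower triangular with unit diagonal. The linear space of vectors $(y,w)$ is unchanged, and $(y,w)$ determines the parameters. Hence general position is preserved.

It remains to make the matrix symmetric. Let $\Lambda=\operatorname{diag}(\delta,\delta^2,\dots,\delta^m)$, and define $Q$ by $Q_{ij}=Q_{ji}=\delta^i(M_0)_{ij}$ for $j\le i$. Then $\Lambda^{-1}Q\to M_0$ as $\delta\downarrow0$. For small $\delta$ all principal minors of $Q$ are therefore positive, and $Q$ is positive definite.

Take a nonexceptional sign vector with $j\le n$ zeros. The matrix $[N,q]$ together with the $m-j$ columns of its positive variables has rank $m$. So the solution with this sign vector and $\tau>0$ persists when $M_0$ is replaced by $\Lambda^{-1}Q$. Setting $\tau=1$ gives a face of dimension $n-j$. Multiplying $w$ by $\Lambda$ does not change the feasible set, so the data $(\Lambda q,\Lambda N,Q)$ have the required property. □

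**THEOREM 5.1.** *For all $m>n\ge1$ there are $q$, $N$ and a symmetric positive definite $M$ for which all bounds of Theorem 4.1 hold with equality. The feasible set is then that of a bilevel program with lower level problem*
$$\min_{y\ge0}\ \tfrac12y^TMy+(q+Nx)^Ty.$$

*Proof.* Let $s$ be a sign vector with at most $k$ zeros. Apply Lemma 5.1 with $\psi(\theta)=\prod(\theta-a)^2$, where $a$ runs over the zeros of $s$ other than $m$. For small $\varepsilon$ and $\eta$, all such sign vectors occur in (5.1).

Choose $\eta$ as in Lemma 5.2. By Lemma 4.3, the polynomial $\Phi$ of this system is spherical and congruent to $(2+t)^m$ modulo $t^{k+1}$. Lemma 4.2(ii) gives $\Phi(t)=U_{n,m}(t)+t^n$. Lemma 5.2(ii) now provides the required problem. □

**EXAMPLE 5.1.** Let $n=2$ and $m=3$. Before symmetrization, and with $\kappa=1$, the construction is
$$u_1=x_1,\qquad u_2=x_2,\qquad u_3=1-|x_1|-|x_2|.$$
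The plane is cut by the two axes and the boundary of a square with its corners on them. There are 8 regions, 12 edges and 5 extreme points, in agreement with $U_{2,3}(t)=8+12t+5t^2$.

For $n\ge3$ we have $k\ge1$. So each of the $2^m$ pieces of the extremal problem has $m$ facets.

**COROLLARY 5.1.** *Every problem with $p=0$ has $V=O((1+\sqrt2)^m)$, uniformly in $n$. For each $m\ge2$ there is an odd $n<m$ with $U(n,m)=\Omega((1+\sqrt2)^m/m)$.*

*Proof.* The numbers $\rho_m=\sum_{0\le j\le m/2}2^{m-2j}\binom{m-j}j$ satisfy $\rho_m=2\rho_{m-1}+\rho_{m-2}$, so $\rho_m=\Theta((1+\sqrt2)^m)$. The number $2^{m-e}c(m,e)$ is at most twice the term of $\rho_m$ with $j=\lfloor e/2\rfloor$. Theorem 3.1 gives the first claim.

By (4.1), $U(2j+1,m)+1$ is twice the $j$-th term of $\rho_{m-1}$ whenever $2j+1<m$. The largest term has such an index and is at least $\rho_{m-1}/m$. □

## 6. Upper Level Constraints

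We now allow $p>0$. For even $n$, one upper level constraint counts as four pairs in the polynomial factor of the bound. The proof is a weighted form of Seidel's argument [13], combined with Theorem 4.1 for faces of middle dimension.

**THEOREM 6.1.** *Fix $n$, and let $m>n$ and $p\ge0$. All implied constants depend only on $n$.*

(i) *Let $n=2d$. Over problems whose matrix has nonzero principal minors, the maximum of $V$ is*
$$2^{m-n}\,\frac{(m+4p)^d}{d!}+O\big(2^m(m+p)^{d-1}\big).$$
*Over problems with a P-matrix, and also over those with a symmetric positive definite matrix, it is*
$$2^{m-n}\,\frac{(m+4p)^d-m^d}{d!}+O\big(2^m(m+p)^{d-1}\big).$$

(ii) *Let $n=2d+1$. In all three classes the maximum is $\Theta(2^m(m+p)^d)$.*

*Proof. Upper bounds in (i).* We first arrange that active inequalities are linearly independent in every piece. In the first class, relax the right-hand sides of each piece separately, by small generic amounts. Each vertex is replaced by at least one vertex with a subset of its active constraints, so the sum (2.1) does not decrease.

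For a P-matrix we perturb all pieces together. Increase $b$ slightly, and then change $q$ by a much smaller amount. For each feasible extreme point $(\bar x,\bar y)$, the point $(\bar x,y'(\bar x))$ stays feasible. Apply the argument of Lemma 4.1 with $i=0$, minimizing only over the feasible $x$ in the ball. It gives a nearby feasible extreme point, so $V$ does not decrease. The admissible pairs $(q',b')$ fill an open set, and a generic pair has the required independence.

Fix a piece and a linear function that is not constant on any of its edges. At a vertex with active set $S$, let $R\subseteq S$ consist of the constraints whose release decreases the function. The vertex is the unique minimizer on the face defined by $R$ and the unique maximizer on the face defined by $S\setminus R$. Each of these two sets therefore determines it. In particular, all but $O((m+p)^{d-1})$ vertices have $|R|=|S\setminus R|=d$.

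Let $\beta(T)$ be the number of constraints in $T$ that come from pairs. We have
$$2^{-\beta(S)}\le\tfrac12\big(4^{-\beta(R)}+4^{-\beta(S\setminus R)}\big).$$
So the piece contributes at most $\sum_T4^{-\beta(T)}+O((m+p)^{d-1})$ to (2.1), where $T$ runs over the active sets of size $d$ in the piece. The sets containing an upper level constraint contribute at most
$$\sum_{j<d}4^{-j}\binom mj\binom p{d-j}\le2^{-n}\,\frac{(m+4p)^d-m^d}{d!}.$$
The other sets contribute at most $2^{-n}m^d/d!$. This proves the first upper bound.

For a P-matrix, each of these other sets gives a feasible face of dimension $d$ of the problem without upper level constraints. Each such face arises from at most $2^d$ pieces. By Theorem 4.1, the total contribution of these sets over all pieces is $O(2^mm^{d-1})$. This proves the second upper bound.

*Lower bounds in (i).* Call $Z\subseteq\{1,\dots,m+p\}$ *paired* if it is a union of $d$ disjoint sets $\{a,a+1\}$, each lying in $\{1,\dots,m\}$ or in $\{m+1,\dots,m+p\}$. The number of paired sets with $j$ of these sets in the first range is
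$$\frac{m^jp^{d-j}}{j!\,(d-j)!}+O\big((m+p)^{d-1}\big).$$
It suffices to obtain $2^{m-2j}$ distinct extreme points from each paired set. In the positive definite case we omit the sets with $j=d$.

For the first class, take the polytope of Lemma 2.1(i) with $m+p$ inequalities. Use the first $m$ as $q+Nx\ge0$ with $M=-I$, and use the others as upper level constraints. Every paired set is a Gale set, and the claim follows.

For the positive definite case, use (5.1) with $m+p$ in place of $m$. Let $Z$ be paired, with largest element $e>m$, and put
$$\psi(\theta)=(e-1-\theta)\prod(\theta-a)(\theta-a-1),$$
where the product runs over the other $d-1$ sets $\{a,a+1\}$. Apply Lemma 5.1 to the first $e$ components. It gives solutions that vanish on $Z$ and have arbitrary prescribed nonzero signs at the other indices below $e$. Since $u_e=0$ and the $n$-th difference of $\psi$ vanishes, (5.1) gives
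$$\varepsilon u_{e+1}\to-\psi(e)>0\qquad\text{as }(\varepsilon,\eta)\to0.$$
By induction, $\varepsilon^iu_{e+i}\to-\psi(e)$ for $1\le i\le m+p-e$.

Thus $2^{m-2j}$ sign vectors occur that have zero set $Z$ and no negative entry after position $m$. By Lemma 5.2 they belong to extreme points of a positive definite problem with $m+p$ pairs. In that problem, set $y_i=0$ for $i>m$ and keep the inequalities $w_i\ge0$, $i>m$, as upper level constraints. All these extreme points survive, and the new matrix is a principal submatrix of the old one.

*Proof of (ii).* The upper bound is $2^mc(m+p,n)$. For the lower bound, take the problem of Theorem 5.1 with $m+p$ pairs. Some choice of one zero member in each of the last $p$ pairs retains at least $2^{-p}U(n,m+p)$ extreme points. Impose these $p$ equations, eliminate the last $p$ components of $y$, and keep the other members of these pairs as upper level constraints. The new matrix is a principal submatrix of a Schur complement, so it is symmetric positive definite. □

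## 7. The Cost of the Extreme Point Algorithm

We need only the following features of Algorithm 3.1 of [15]. It can start at any feasible extreme point. When the iterate is an extreme point, the algorithm scans the feasible extreme points adjacent to it in $D$, in an unspecified order. If a scanned point has a smaller objective value, it becomes the next iterate. The algorithm stops only after all these neighbors have been scanned.

The first result concerns one optimality test. A point whose sign vector has $\beta$ zeros lies in $2^\beta$ pieces, and we compare this number with the number of edges.

**THEOREM 7.1.** *Let $n\ge2$ and let $M$ be a P-matrix. Let $z$ be a feasible extreme point at which no upper level constraint is active, and put $\beta=\beta(z)$. Then $z$ lies on at most $U(n-1,\beta)+1$ feasible edges, bounded or not.*

*For every $\beta>n$ there is a problem with $m=\beta$, $p=1$ and a symmetric positive definite matrix in which the algorithm scans exactly this many neighbors to confirm that such a point is optimal.*

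*Proof.* Since $z$ is an extreme point, $\beta\ge n$. Near $z$, each pair with $u_i\ne0$ keeps its zero member. Eliminating these pairs gives a homogeneous system with $n$ parameters and $\beta$ pairs. Its matrix is a principal submatrix of a Schur complement of $M$, hence a P-matrix. Its feasible extreme rays correspond to the feasible edges at $z$. Lemma 4.3 gives the bound.

For the second claim, homogenize the problem of Theorem 5.1 with $n-1$ variables and $\beta$ pairs. By the proof of Theorem 4.1, the resulting cone is pointed and has exactly $U(n-1,\beta)+1$ feasible extreme rays. Add the constraint $\sum_i(y_i+w_i)\le1$, and take $F(z)=\|z\|^2$. The origin is optimal and has one feasible neighbor on each of these rays. □

For $n=4$ the count is $(\beta-2)2^{\beta-2}$. For suitable $n$ it is $\Omega((1+\sqrt2)^\beta/\beta)$, by Corollary 5.1. The experiments of [15] found little effect of degeneracy, but there the degree of degeneracy was at most 10, with $n=60$.

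The second result concerns a whole run. We use a theorem of Klee [9]: for $l>e\ge2$, the Gale sets of type $(l,e)$ with $e$ elements can be arranged in a cycle in which consecutive sets share $e-1$ elements. We lift this cycle by the Euler tour argument used for de Bruijn sequences [6].

**THEOREM 7.2.** *Let $m>n\ge3$. There is a problem with $p=0$, a symmetric positive definite matrix and a strongly convex, continuously differentiable $F$ on which the algorithm, for some starting point and scanning order, visits at least*
$$2^{m-n}c(m-1,n-1)>\tfrac12U(n,m)$$
*extreme points.*

*Proof.* By Lemmas 5.1 and 5.2, there is a positive definite problem with the following property. For every Gale set $S$ of type $(m-1,n-1)$, every sign vector with zero set $S\cup\{m\}$ belongs to a feasible face of dimension $n-1-|S|$.

Let $S_a$, with $a$ taken modulo $c(m-1,n-1)$, be Klee's cycle. The sets $S_a$ give $2^{m-n}c(m-1,n-1)$ extreme points.

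Form a directed multigraph whose nodes are the pairs $(a,\zeta)$, where $\zeta$ assigns a nonzero sign to each index of $\{1,\dots,m-1\}\setminus(S_a\cup S_{a+1})$. An extreme point with zero set $S_a\cup\{m\}$ is an arc from $(a-1,\zeta)$ to $(a,\zeta')$, where $\zeta$ and $\zeta'$ are the restrictions of its sign vector. Every node has two incoming and two outgoing arcs.

Every index belongs to some but not all of the $S_a$. If we follow arcs and give the sign $+$ to each index that leaves the zero set, then after one round all signs are $+$. So the multigraph is connected and has an Euler tour.

Consecutive arcs of the tour have sign vectors that agree wherever both are nonzero. Together they determine a sign vector with zero set $(S_a\cap S_{a+1})\cup\{m\}$. Since $S_a\cap S_{a+1}$ is a Gale set with $n-2$ elements, this sign vector belongs to an edge containing both points. The tour thus lists all our extreme points as $z_1,z_2,\dots$, with consecutive points adjacent in $D$.

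Choose affine functions $\lambda_i$ with $\lambda_i(z_i)=1$ and $\lambda_i(z_j)\le0$ for $j\ne i$. This is possible because the $z_i$ are extreme points. Put
$$F(z)=\|z\|^2+\sum_i\kappa_i\max\{0,\lambda_i(z)\}^2,$$
with $\kappa_i\ge0$ chosen so that $F(z_1)>F(z_2)>\cdots$. If the algorithm starts at $z_1$ and always scans $z_{i+1}$ first, it visits every $z_i$.

Finally, the number of these points is the last term of the sum defining $U(n,m)$. Each term of that sum is at least twice the preceding one, and the first is $2n$. Hence the last term exceeds $U(n,m)/2$. □

## 8. Conclusions

For P-matrices and no upper level constraints, the largest numbers of feasible faces are exactly the coefficients of $U_{n,m}(t)$, and strictly convex quadratic lower level problems attain them. The worst-case growth rate per complementarity pair is $1+\sqrt2$ for extreme points and $2$ for pieces. Replacing pieces by extreme points can therefore increase the number of objects examined by an exponential factor.

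Two questions remain open. For $p>0$ we have not found the exact maximum, and for odd $n$ we have not found its leading constant. Also, Theorem 7.2 uses an unfavorable scanning order and a specially built convex objective. We do not know whether runs exponentially longer than $2^m$ exist when $p=0$ and $F$ is linear or convex quadratic.
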